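\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Counting the cube orientations induced by\\ the alternating matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nondegenerate linear complementarity problem with a P-matrix (PLCP) induces an orientation of the $n$-cube, and so does a nondegenerate extension of a P-matroid. Klaus and Miyata found that $6{,}077$ of the $6{,}910$ PLCP-orientations of the $4$-cube come from cyclic-P-matroids, that is, from reorientations of the alternating matroid. We ask how many orientations these P-matroids induce in dimension $n$, and we determine the answer up to a constant factor in the exponent. For $n\ge2$, the extensions of any one cyclic-P-matroid of rank $n$ induce at least $2^{2^{n-2}}$ and at most $42^{2^n}$ orientations. Its realizable extensions induce $2^{\Theta(n^3)}$ orientations, as do all PLCPs together. Our construction also gives $2^{2^{n-2}}$ acyclic orientations with the strong Holt--Klee property. This improves the lower bound $2^{\Omega(2^n/\sqrt n)}$ of Develin and of Foniok, G\"artner, Klaus and Sprecher.
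\end{abstract}

\section{Introduction}

Given $M\in\R^{n\times n}$ and $q\in\R^n$, the \emph{linear complementarity problem} asks for $w,z\in\R^n$ with
\[
w-Mz=q,\qquad w,z\ge0,\qquad w^Tz=0.
\]
It is a \emph{PLCP} if $M$ is a \emph{P-matrix}, meaning that all principal minors of $M$ are positive. A PLCP has exactly one solution. Simple principal pivoting algorithms look for it by walking along the edges of an oriented cube.

\subsection*{PLCP-orientations}
Write $[n]=\{1,\dots,n\}$, and let $\oplus$ denote symmetric difference. The $n$-cube has the sets $B\subseteq[n]$ as vertices. The edge of \emph{direction} $i$ at $B$ joins $B$ to $B\oplus\{i\}$. Let $A_B$ be the matrix that takes its $i$th column from $-M$ if $i\in B$, and from $I_n$ otherwise. Following Stickney and Watson~\cite{SW78}, we direct the edge away from $B$ if $(A_B^{-1}q)_i<0$. If none of these numbers vanishes, the result is a \emph{PLCP-orientation}.

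The rule uses only signs of determinants, so it applies to the single-element extensions of Todd's \emph{P-matroids}~\cite{T84}. The resulting orientations are called \emph{POMCP-orientations}, after the P-matroid version of the oriented matroid complementarity problem.

\subsection*{Unique-sink orientations (USOs)}
A \emph{USO} is an orientation of the cube in which each nonempty face has exactly one sink and exactly one source. All POMCP-orientations are USOs~\cite{K12}. A USO is \emph{Holt--Klee} if each $k$-face contains $k$ internally disjoint directed paths from its source to its sink. A \emph{facet switch} reverses all edges of one direction, and a USO is \emph{strongly Holt--Klee} if it is Holt--Klee after any set of facet switches. All PLCP-orientations have this property~\cite{GMR08}.

\subsection*{Our contribution}
Klaus and Miyata~\cite{KM} enumerated the PLCP-orientations of the $4$-cube. They noticed that one reorientation class of oriented matroids accounts for most of the list: $6{,}077$ of the $6{,}910$ isomorphism types are induced by extensions of \emph{cyclic-P-matroids}. These are the P-matroids that are reorientation equivalent to the alternating matroid. The observation suggests the following problem.
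\begin{quote}
{\bf Problem:} How many orientations of the $n$-cube does a cyclic-P-matroid induce?
\end{quote}

For a P-matroid $\M$, let $N(\M)$ be the number of orientations of the labeled cube that are induced by nondegenerate extensions of $\M$. Let $N_{\rm real}(\M)$ count those induced by realizable nondegenerate extensions.

\begin{thm}\label{thm:main}
Every cyclic-P-matroid $\M$ of rank $n\ge2$ satisfies
\[
2^{2^{n-2}}\le N(\M)\le 42^{2^n}.
\]
\end{thm}

There are at most $(2n)!\,4^n$ cyclic-P-matroids of rank $n$, so together they also induce $2^{\Theta(2^n)}$ orientations. An orientation thus carries a bounded number of bits per vertex, although each vertex has $n$ edges. For general USOs the number of bits per vertex is $\Theta(\log n)$~\cite{Mat06}.

\begin{thm}\label{thm:real}
Every cyclic-P-matroid $\M$ of rank $n$ satisfies $N_{\rm real}(\M)=2^{\Theta(n^3)}$, where the implied constants do not depend on $\M$.
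\end{thm}

The number of all PLCP-orientations is $2^{\Theta(n^3)}$ as well~\cite{FGKS}. In this logarithmic sense, the richness of the alternating matroid persists in high dimensions. We do not determine the proportion of PLCP-orientations that it induces.

For one cyclic-P-matroid, the orientations behind our lower bound have a very short description.

\begin{thm}\label{thm:HK}
Let $n\ge2$. For $i\notin B$, direct the edge between $B$ and $B\cup\{i\}$ towards $B\cup\{i\}$ if $|B|+n+1-2i>0$, towards $B$ if $|B|+n+1-2i<0$, and arbitrarily otherwise. This gives $2^{2^{n-2}}$ orientations. Each of them is an acyclic, strongly Holt--Klee POMCP-orientation.
\end{thm}

\subsection*{Related work}
Develin~\cite{D04} constructed $2^{\Omega(2^n/\sqrt n)}$ acyclic Holt--Klee USOs by orienting freely the middle layer of edges of one direction. Foniok, G\"artner, Klaus and Sprecher~\cite{FGKS} obtained the same bound for acyclic strongly Holt--Klee USOs. In Theorem~\ref{thm:HK} the free edges lie in many layers and use a different direction in each. Since there are at most $(n+1)^{2^n}$ acyclic USOs~\cite{Mat06}, the remaining gap in the exponent is a factor $O(\log n)$. Table~\ref{tab} compares the bounds.

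\begin{table}[h]
\centering
\begin{tabular}{lcc}
 & earlier & this paper\\ \hline
USOs & $\Theta(2^n\log n)$ \cite{Mat06} & \\
acyclic strongly Holt--Klee USOs & $\Omega(2^n/\sqrt n)$ \cite{FGKS} & $\Omega(2^n)$\\
PLCP-orientations & $\Theta(n^3)$ \cite{FGKS} & \\
one cyclic-P-matroid, all extensions & & $\Theta(2^n)$\\
one cyclic-P-matroid, realizable extensions & & $\Theta(n^3)$
\end{tabular}
\caption{Logarithms of the numbers of orientations of the $n$-cube}\label{tab}
\end{table}

The closest earlier analogue of our problem fixes a P-matrix and lets $q$ vary. The maximum number of orientations is then $2^{\Theta(n^2)}$~\cite{FGKS}. Cyclic-P-matroids were introduced by Fukuda, Klaus and Miyata~\cite{FKM,K12}. Weber and G\"artner~\cite{WG} corrected their characterization and described the orientations that arise when $q$ is a further point on the moment curve. They proposed to study the other extensions. The uniform extensions of an alternating matroid are described by higher Bruhat orders~\cite{Z93}, or equivalently by signotopes. Roch~\cite{R26} showed that signotopes with consecutive blocks induce acyclic USOs of grids. To our knowledge, the number of induced orientations has not been studied.

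\section{Preliminaries on oriented matroids}

We identify the signs $+,-$ with $1,-1$, assume $n\ge2$, and refer to~\cite{BLSWZ} for background. A chirotope $\chi$ of rank $n$ is an alternating sign function on $n$-tuples. It satisfies the \emph{three-term relations}: for each $(n-2)$-tuple $Q$ and all elements $a,b,c,d$, the signs
\begin{equation}\label{eq:GP}
\chi(Q,a,b)\chi(Q,c,d),\quad-\chi(Q,a,c)\chi(Q,b,d),\quad\chi(Q,a,d)\chi(Q,b,c)
\end{equation}
are all zero or include both $+$ and $-$. Conversely, an alternating sign function that is nonzero on all tuples of distinct elements and satisfies these relations is the chirotope of a uniform oriented matroid~\cite[Theorem~3.6.2]{BLSWZ}.

\subsection{P-matroids and their orientations}

Partition $[2n]$ into \emph{complementary pairs} $P_i=\{p_i,\bar p_i\}$, $i\in[n]$. The usual choice is $p_i=i$ and $\bar p_i=i+n$, and any other choice is a relabeling. A vertex $B$ of the cube corresponds to the tuple $(b_1,\dots,b_n)$ with $b_i=\bar p_i$ for $i\in B$ and $b_i=p_i$ otherwise. We abbreviate $\chi(b_1,\dots,b_n)$ to $\chi(B)$.

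\begin{defn}
An oriented matroid of rank $n$ on $[2n]$ is a \emph{P-matroid} if $\chi(B\oplus\{i\})=-\chi(B)\ne0$ for all $B$ and $i$. An extension $\widehat\chi$ by an element $q$ is \emph{nondegenerate} if all the signs
\begin{equation}\label{eq:x}
x_i(B):=\chi(B)\,\widehat\chi(b_1,\dots,b_{i-1},q,b_{i+1},\dots,b_n)
\end{equation}
are nonzero. It \emph{induces} the orientation in which the edge of direction $i$ leaves $B$ if and only if $x_i(B)=-$.
\end{defn}

A realization of an extension can be brought into the form $(I_n,-M,q)$ with a P-matrix $M$. Hence realizable extensions induce PLCP-orientations; see \cite[Section~2.1]{KM}. (Replacing $q$ by $-q$ reverses all edges and affects none of our counts.)

\subsection{Cyclic-P-matroids}

We label the elements of a cyclic-P-matroid $\M$ in the order of the alternating matroid. Thus there are signs $\varepsilon_1,\dots,\varepsilon_{2n}$ such that
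\begin{equation}\label{eq:alt}
\chi(a_1,\dots,a_n)=\varepsilon_{a_1}\cdots\varepsilon_{a_n}\qquad\text{for }a_1<\dots<a_n.
\end{equation}
Exchanging $p_i$ and $\bar p_i$ multiplies $\chi(B)$ by $\varepsilon_{p_i}\varepsilon_{\bar p_i}(-1)^k$, where $k$ is the number of elements $b_j$ strictly between them. This factor cannot depend on $B$. Therefore \emph{the pairs $P_i$ do not cross} when $1,\dots,2n$ are placed on a circle, as shown in \cite[Theorem~3.1]{WG}.

We identify an edge of direction $i$ with the set $R=\{b_j: j\ne i\}$ shared by its two ends. A \emph{square}, that is, a $2$-face with directions $i$ and $j$, has a set $Q$ of $n-2$ elements common to its vertices. Its four edges are the sets $Q\cup\{a\}$ with $a\in P_i\cup P_j$.

\begin{defn}
A \emph{signing} $\rho$ assigns $+$ or $-$ to every edge of the cube. It is \emph{admissible on a square} if the four signs $\rho(Q\cup\{a\})$, listed by increasing $a$, have at most one sign change. It is \emph{admissible} if it is admissible on every square.
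\end{defn}

\begin{prop}\label{prop:signing}
For a nondegenerate extension $\widehat\chi$ of $\M$ and an edge $R=\{a_1<\dots<a_{n-1}\}$, put
\[
\rho(R):=\varepsilon_{a_1}\cdots\varepsilon_{a_{n-1}}\,\widehat\chi(a_1,\dots,a_{n-1},q).
\]
Then $\rho$ is admissible. Two such extensions induce the same orientation if and only if they have the same signing.
\end{prop}

\begin{proof}
By \eqref{eq:x}, the sign $x_i(B)$ equals $\rho(R)$ times a sign that depends only on $\M$, $B$ and $i$. This gives the second claim.

For the first, reorient so that all $\varepsilon_a$ are $+$. Take a square, list $Q$ increasingly, and let $k(a)$ be the number of elements of $Q$ greater than $a$. For $a<b$ in $P_i\cup P_j$ we have $\chi(Q,a,b)=(-1)^{k(a)+k(b)}$ and $\widehat\chi(Q,a,q)=(-1)^{k(a)}\rho(Q\cup\{a\})$. For $a<b<c$ and $d=q$, the signs \eqref{eq:GP} are therefore a common nonzero multiple of
\[
\rho(Q\cup\{c\}),\quad-\rho(Q\cup\{b\}),\quad\rho(Q\cup\{a\}).
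\]
They are not all equal, so two sign changes are impossible.
\end{proof}

\section{The upper bound}\label{sec:upper}

Fix a noncrossing pairing. We show that it has at most $42^{2^n}$ admissible signings. By Proposition~\ref{prop:signing}, this proves the upper bound in Theorem~\ref{thm:main}. The proof has four steps.
\begin{enumerate}
\item Describe when the sign of one edge of a square can be changed.
\item Generate signings vertex by vertex, moving away from a root.
\item Show that a random root leaves few undecided edges per vertex.
\item Deduce that every admissible signing is generated with probability at least $42^{-2^n}$.
\end{enumerate}
Averaging over the order of exposure is a standard device in counting; see for example~\cite{Rad97}.

\subsubsection*{Step 1.}
Place $1,\dots,2n$ on a circle, with an extra point $\infty$ between $2n$ and $1$. Consider a square with directions $i,j$. The four elements of $P_i\cup P_j$ divide the circle into four arcs. For an arc $I$ with ends $a,b$, let $\eta(I)=-1$ if $\infty\in I$ and $\eta(I)=1$ otherwise. Define the \emph{value} of $I$ to be
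\[
\eta(I)\,\rho(Q\cup\{a\})\,\rho(Q\cup\{b\}).
\]
A signing is admissible on the square if and only if exactly one arc has value $-1$. We call this arc the \emph{cut}. The cut and the sign of one edge determine all four signs.

Let $\rho$ be admissible, and let $e$ be an edge of direction $i$. A direction $j\ne i$ \emph{blocks} $e$ if changing the sign of $e$ alone destroys admissibility on the square through $e$ with directions $i,j$. Changing the sign of $Q\cup\{a\}$ changes the values of the two arcs at $a$. So this edge is unblocked in the square precisely when $a$ is an end of the cut.

The two edges of the square at a vertex $B$ are $Q\cup\{b_i\}$ and $Q\cup\{b_j\}$. We say that $i$ and $j$ are \emph{aligned at $B$} if $b_i$ and $b_j$ are the ends of one of the four arcs. We then denote this arc by $I_{ij}$. Since $P_i$ and $P_j$ do not cross, the following holds.
\begin{itemize}
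\item[(A)] Whether $i$ and $j$ are aligned at $B$ depends only on $b_i$ and $b_j$. The answer changes when exactly one of them is replaced by its complement.
\end{itemize}

\begin{prop}\label{prop:three}
In an admissible signing, among any three edges at a vertex, one is blocked by the direction of another.
\end{prop}

\begin{proof}
Suppose that this fails for edges $e_1,e_2,e_3$ at $B$, say of directions $1,2,3$. Then these directions are pairwise aligned at $B$, and each $I_{ij}$ is the cut of its square. Multiplying the three equations $\eta(I_{ij})\rho(e_i)\rho(e_j)=-1$ gives
\begin{equation}\label{eq:odd}
\eta(I_{12})\,\eta(I_{13})\,\eta(I_{23})=-1.
\end{equation}
Write $\bar b_i$ for the complement of $b_i$. Of the two arcs of the circle between $b_i$ and $b_j$, the arc $I_{ij}$ is the one that misses $\bar b_i$, and it is also the one that misses $\bar b_j$.

Suppose that one of the three arcs contains the remaining point, say $b_3\in I_{12}$. Then $b_3$ divides $I_{12}$ into $I_{13}$ and $I_{23}$, contrary to \eqref{eq:odd}. Otherwise the three arcs partition the circle. Then $\bar b_1\in I_{23}$ and $\bar b_2\in I_{13}$, so $P_1$ and $P_2$ cross. This is again a contradiction.
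\end{proof}

\subsubsection*{Step 2.}
Choose a \emph{root} $S\subseteq[n]$, and put $D(B):=B\oplus S$. The \emph{lower edges} at $B$ are those with directions in $D(B)$. Every edge is a lower edge at exactly one of its ends.

We visit the vertices in order of increasing $|D(B)|$. On reaching $B$, consider the squares spanned by two lower edges at $B$. In each of them, the two edges that do not meet $B$ already have signs. Let $\Omega(B)$ be the set of ways to sign the lower edges at $B$ so that all these squares become admissible. We choose a member of $\Omega(B)$ uniformly at random, and abort if there is none.

Now fix an admissible signing $\rho$. For each root there is exactly one run that produces $\rho$, and from here on $\Omega(B)$ refers to that run. Let $T(B)\subseteq D(B)$ be the set of directions on which the members of $\Omega(B)$ do not all agree.

\begin{prop}\label{prop:options}
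For every root and every vertex $B$, the following hold.
\begin{itemize}
\item[{\rm(1)}] The directions in $T(B)$ are pairwise aligned at $B$.
\item[{\rm(2)}] $|\Omega(B)|\le|T(B)|+1$.
\item[{\rm(3)}] If $i\in T(B)$, and $j\in D(B)$ blocks the edge of direction $i$ at $B$, then $j\in T(B)$.
\end{itemize}
\end{prop}

\begin{proof}
Take distinct $i,j\in D(B)$. In their square, the signs of $Q\cup\{\bar b_i\}$ and $Q\cup\{\bar b_j\}$ are known.

Suppose first that $i$ and $j$ are not aligned. Then $\bar b_i$ and $\bar b_j$ divide the circle into two halves, one containing $b_i$ and the other $b_j$. Each half consists of two arcs, and the known signs determine the product of their values. In one half this product is $+1$. Both values there must be $+1$, which determines the sign of one of the two edges at $B$. This proves~(1).

If $i$ and $j$ are aligned, then $\bar b_i$ and $\bar b_j$ are the ends of an arc whose value is known. At most three positions remain for the cut.

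In both cases, the members of $\Omega(B)$ show at most three of the four sign patterns on $\{i,j\}$. By the Sauer--Shelah lemma~\cite{S72}, a set of vectors in $\{+,-\}^t$ with this property for all pairs of coordinates has at most $t+1$ members. This proves~(2).

For~(3), suppose that $j\notin T(B)$. Some member of $\Omega(B)$ differs from $\rho$ in direction $i$, and it agrees with $\rho$ in direction $j$. It is admissible on the square with directions $i,j$. So $j$ does not block the edge.
\end{proof}

\subsubsection*{Step 3.}
A single set $T(B)$ may be large. The next proposition bounds the average size.

\begin{prop}\label{prop:average}
For every admissible signing $\rho$ and a uniformly random root,
\[
\mathbb{E}\sum_{B\subseteq[n]}|T(B)|\le41\cdot2^n.
\]
\end{prop}

\begin{proof}
We count each undecided edge at its end nearer to the root. Fix a vertex $B$. The set $D:=D(B)$ is a uniformly random subset of $[n]$. Let $E_i$ be the event that $i\notin D$ and $i\in T(B\oplus\{i\})$. It suffices to show that $\sum_i\Pr(E_i)\le41$.

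Let $F_i$ be the set of directions that block the edge of direction $i$ at $B$. This set does not depend on the root. Suppose that $E_i$ occurs. By Proposition~\ref{prop:options}(3), the set $(F_i\cap D)\cup\{i\}$ is contained in $T(B\oplus\{i\})$. By part~(1) of that proposition, it is pairwise aligned at $B\oplus\{i\}$. From now on, alignment refers to $B$. Property~(A) gives:
\begin{itemize}
\item[(B)] If $E_i$ occurs, then the members of $F_i\cap D$ are pairwise aligned, and none of them is aligned with $i$.
\end{itemize}

We form a family $\mathcal{F}_i$ of disjoint subsets of $F_i$. First take all singletons $\{j\}\subseteq F_i$ with $j$ aligned with $i$. From the remaining members of $F_i$, add a maximal collection of disjoint pairs that are not aligned. Put $\nu_i:=|\mathcal{F}_i|$. By~(B), the event $E_i$ requires that $i\notin D$ and that no member of $\mathcal{F}_i$ is contained in $D$. These conditions are independent, so
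\begin{equation}\label{eq:prob}
\Pr(E_i)\le\tfrac12\left(\tfrac34\right)^{\nu_i}.
\end{equation}

To show that few of the numbers $\nu_i$ are small, we use the following fact.
\begin{itemize}
\item[(C)] If $X\subseteq[n]$ and $|F_i\cap X|\le f$ for all $i\in X$, then $|X|\le4f+2$.
\end{itemize}
Indeed, join $i,j\in X$ if $j\in F_i$ or $i\in F_j$. Every subgraph has average degree at most $2f$, so the graph has a proper coloring with $2f+1$ colors. By Proposition~\ref{prop:three}, each color class has at most two members.

For $k\ge0$, let $X_k:=\{i:\nu_i\le k\}$. For $i\in X_k$, at most $k$ members of $F_i$ are aligned with $i$. By~(C), a pairwise aligned subset of $X_k$ thus has at most $4k+2$ members. Moreover, $\mathcal{F}_i$ covers at most $2k$ members of $F_i$, and the uncovered members are pairwise aligned by maximality. Hence
\[
|F_i\cap X_k|\le2k+(4k+2)\qquad\text{for all }i\in X_k.
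\]
A second application of~(C) gives $|X_k|\le24k+10$. Together with \eqref{eq:prob}, this yields
\[
\sum_i\Pr(E_i)\le\frac12\sum_{k\ge0}\frac14\left(\frac34\right)^k|X_k|\le\frac12\,(24\cdot3+10)=41.\qedhere
\]
\end{proof}

\subsubsection*{Step 4.}
Run the procedure of Step~2 with a uniformly random root, and let $\rho$ be admissible. Propositions~\ref{prop:options}(2) and~\ref{prop:average} and the concavity of the logarithm give
\[
\mathbb{E}\sum_B\ln|\Omega(B)|\le\mathbb{E}\sum_B\ln\bigl(|T(B)|+1\bigr)\le2^n\ln42,
\]
where the expectation is over the root. By Jensen's inequality, the procedure outputs $\rho$ with probability
\[
\mathbb{E}\prod_B|\Omega(B)|^{-1}\ge\exp\Bigl(-\mathbb{E}\sum_B\ln|\Omega(B)|\Bigr)\ge42^{-2^n}.
\]
These probabilities sum to at most $1$, so there are at most $42^{2^n}$ admissible signings.

\section{The lower bounds}

\subsection{Arbitrary extensions}\label{sec:ties}

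We construct a degenerate extension whose degeneracies can be resolved independently. This is a classical way to obtain many oriented matroids~\cite[Section~7.4]{BLSWZ}. The degeneracies will be the sets with a given sum modulo $2n$, as in the codes of Graham and Sloane~\cite{GS80}.

Let $\M$ be as in \eqref{eq:alt}. Put $v(X,Y):=(X^{n-1},X^{n-2}Y,\dots,Y^{n-1})^T$ and
\[
v_a:=v(\cos\alpha_a,\sin\alpha_a),\qquad\alpha_a:=\frac{\pi a}{2n},\qquad a\in[2n].
\]
The Vandermonde identity reads
\[
\det\bigl(v(X_1,Y_1),\dots,v(X_n,Y_n)\bigr)=\prod_{k<l}(X_kY_l-Y_kX_l).
\]
Since $\sin(\alpha_b-\alpha_a)>0$ for $a<b$, the vectors $\varepsilon_av_a$ realize $\M$. For an integer $\theta$, let
\[
q_\theta:=\operatorname{Im}\bigl(e^{-\pi\mathrm{i}\theta/(2n)}\,v(-\mathrm{i},1)\bigr)\in\R^n,
\]
where $\mathrm{i}$ is the imaginary unit. Let $R=\{a_1<\dots<a_{n-1}\}$ have sum $\Sigma R$. If the last column in the Vandermonde identity is $v(-\mathrm{i},1)$, then each $a\in R$ contributes the factor $e^{\mathrm{i}\alpha_a}$. Hence
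\begin{equation}\label{eq:sin}
\det(v_{a_1},\dots,v_{a_{n-1}},q_\theta)=\sin\frac{\pi(\Sigma R-\theta)}{2n}\;\prod_{k<l}\sin(\alpha_{a_l}-\alpha_{a_k}).
\end{equation}
This vanishes exactly when $\Sigma R\equiv\theta\pmod{2n}$, and we then call $R$ \emph{tied}. Two distinct tied sets cannot share $n-2$ elements. In particular, the tied edges form a matching in the cube.

\begin{prop}\label{prop:ties}
Orient the untied edges according to the configuration $(\varepsilon_av_a)_a,\,q_\theta$, and orient the tied edges arbitrarily. The result is induced by a uniform extension of $\M$.
\end{prop}

\begin{proof}
The only dependent $n$-sets of the configuration are the sets $R\cup\{q\}$ with $R$ tied. Give them arbitrary nonzero signs, alternating under permutations, and keep all other signs. We check the three-term relations. They are trivial unless the entries of $Q$ and $a,b,c,d$ are all distinct.

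Two $n$-sets occurring in different terms of \eqref{eq:GP} share $n-1$ elements, so they are not both dependent. Thus at most one term was zero in the original configuration. If one was, then the other two had opposite nonzero signs, and they are unchanged. If none was, then the whole relation is unchanged. We obtain a uniform chirotope that restricts to $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cube has $n2^{n-1}$ edges, and each is tied for exactly one residue $\theta$ modulo $2n$. So some $\theta$ has at least $2^{n-2}$ tied edges, and Proposition~\ref{prop:ties} gives the lower bound. The upper bound was proved in Section~\ref{sec:upper}.
\end{proof}

\subsection{The Holt--Klee property}

For large $n$, most of these orientations are not PLCP-orientations, so the theorem of G\"artner, Morris and R\"ust~\cite{GMR08} does not apply to them. We adapt its geometric idea, which is to follow a line parallel to $q$ through the complementary cones. The additional observation is that a generic such line never uses a tied edge.

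\begin{prop}\label{prop:HK}
Every orientation in Proposition~\ref{prop:ties} is strongly Holt--Klee.
\end{prop}

\begin{proof}
The orientation is a USO because it is a POMCP-orientation. Beyond this, we use only that it comes from a realization of a uniform P-matroid and a vector $q$ whose tied edges form a matching. A facet switch negates both vectors of a pair. Passing to a face contracts the fixed vectors and deletes their complements. Both operations preserve these assumptions. So it suffices to find $n$ paths in the whole cube, and the case $n=1$ is trivial. Let $n\ge2$, let $s$ be the source, and let $z$ be the sink.

Let $K_B$ be the cone spanned by the vectors $b_1,\dots,b_n$. These cones cover $\R^n$, since a PLCP is solvable for every right-hand side~\cite{STW58}. An edge corresponds to a \emph{wall}, the common facet of two cones, and the two cones lie on opposite sides of it. The coordinates of $q$ in the basis $B$ have the signs $x_i(B)$, and at most one of them is zero. At the two ends of a tied edge, the other coordinates agree.

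It follows that $q$ lies only in $K_z$ and, if there is a tied edge $z'\to z$, in $K_{z'}$. Likewise, $-q$ lies only in $K_s$ and, if there is a tied edge $s\to s'$, in $K_{s'}$. If $s$ and $z$ are adjacent, then their edge is untied.

An \emph{obstacle} is a vertex other than $s$ and $z$, or the edge $s\to z$ if it exists. By Menger's theorem, it suffices to find a directed path from $s$ to $z$ that avoids any given $n-1$ obstacles. For each obstacle, we choose a linear functional that vanishes on $q$ and is nonnegative on its cone or wall.

For $s'$ or $z'$, we take a functional that defines the tied wall. If both occur, then their walls are different, because one contains $-q$ and the other contains $q$. By uniformity, the two walls span different hyperplanes. So the two functionals are linearly independent.

At any other obstacle vertex, $q$ has coordinates of both signs. Some functional that vanishes on $q$ is therefore positive on all generators of the cone. The same is true for the wall between $s$ and $z$, whose span does not contain $q$. For these obstacles, the permissible functionals have nonempty interior in the $(n-1)$-dimensional space $q^\perp$.

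We can thus choose all $n-1$ functionals to be linearly independent. They are then simultaneously negative on a nonempty open set. Pick a generic point $d$ of this set. The line $d+tq$, $t\in\R$, misses the cones and the wall of the obstacles. By genericity it also misses all faces of codimension two, and all tied walls, whose spans contain $q$.

As $t$ increases, the line passes from a cone containing $-q$ to a cone containing $q$. When it leaves $K_B$ through the wall of direction $i$, it enters $K_{B\oplus\{i\}}$, and we have $x_i(B)=-$. We obtain a directed path from $s$ or $s'$ to $z$ or $z'$ that avoids the obstacles. Adding the edges $s\to s'$ and $z'\to z$ where needed completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HK}]
Take $p_i=2i-1$, $\bar p_i=2i$ and $\varepsilon_{2i}=-\varepsilon_{2i-1}=(-1)^{n-i}$. Then \eqref{eq:alt} defines a P-matroid. Let $R$ be the edge between $B$ and $B\cup\{i\}$, where $i\notin B$. By \eqref{eq:x},
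\[
x_i(B)=\varepsilon_{2i-1}(-1)^{n-i}\rho(R)=-\rho(R).
\]
For $\theta=n^2-n$, we have $\Sigma R-\theta=|B|+n+1-2i$. This number is less than $2n$ in absolute value, so it has the same sign as \eqref{eq:sin}. The orientations in the theorem are therefore those of Proposition~\ref{prop:ties}. They are strongly Holt--Klee by Proposition~\ref{prop:HK}.

For each $k\in\{0,\dots,n-1\}$ with $k\equiv n+1\pmod2$, there are $\binom{n-1}{k}$ tied edges with $|B|=k$, all of direction $(k+n+1)/2$. In total there are $2^{n-2}$ tied edges.

Finally, the function $\binom{|B|}{2}+\sum_{i\in B}(n+1-2i)$ increases along untied edges and is constant on tied ones. The tied edges form a matching, so there is no directed cycle.
\end{proof}

\subsection{Realizable extensions}

The upper bound in Theorem~\ref{thm:real} holds because there are only $2^{O(n^3)}$ PLCP-orientations~\cite[Theorem~3.3]{FGKS}. For the lower bound, we follow the plan used in~\cite{FGKS} for K-matrices, which is to find $\Omega(n^2)$ parameters with $2^{\Omega(n)}$ distinguishable values each. Here all the choices must realize the same P-matroid.

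\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $n$ be large and put $m:=\lfloor(n-1)/4\rfloor$. Choose disjoint sets $J,K,L,Z\subseteq[n-1]$ of size $m$. Let $(j,k,l)\in J\times K\times L$, and let $\zeta=(\zeta_h)_{h\in Z}$ with $\zeta_h\in P_h$. We define an edge $R(j,k,l,\zeta)$ of direction $l$. It contains $\bar p_j$, $\bar p_k$, all $\zeta_h$, and $p_h$ for every $h\notin Z\cup\{j,k,l\}$.

\emph{Many edges with the same sum.} Up to an additive constant, the sum of this edge is
\[
\bigl[(\bar p_j-p_j)+(\bar p_k-p_k)-p_l\bigr]+\sum_{h\in Z}\zeta_h.
\]
The bracket takes at most $10n$ values, so it is constant on a set $\mathcal{T}$ of at least $m^3/(10n)$ triples. A triple in $\mathcal{T}$ is determined by $(j,k)$. Similarly, the last sum is constant on a set $\mathcal{Z}$ of at least $2^m/(2nm)$ choices of $\zeta$. Call $R(j,k,l,\zeta)$ \emph{special} if $(j,k,l)\in\mathcal{T}$ and $\zeta\in\mathcal{Z}$.

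\emph{A degenerate realization.} Choose generic numbers $\gamma_h\in(0,1/2)$ for $h\in Z$. Put $t_a:=a+\gamma_h$ if $a\in P_h$ with $h\in Z$, and $t_a:=a$ otherwise. Then $t_1<\dots<t_{2n}$, and $\sum_{a\in R}t_a$ has the same value $\theta$ for all special edges $R$. Let
\[
u(t):=(1,t,\dots,t^{n-1})^T,\qquad u_a:=u(t_a),\qquad q:=(0,\dots,0,-1,-\theta)^T.
\]
The vectors $\varepsilon_au_a$ realize $\M$. Expanding the Vandermonde determinant along its last column gives
\begin{equation}\label{eq:lin}
\det\bigl(u(y_1),\dots,u(y_{n-1}),q\bigr)=(y_1+\dots+y_{n-1}-\theta)\prod_{r<r'}(y_{r'}-y_r).
\end{equation}
Consider the determinant of a special edge $R=R(j,k,l,\zeta)$, and replace its column $u_{\bar p_j}$ by $u(y)$. By \eqref{eq:lin}, the result is $c_Rf_R(y)$, where $c_R\ne0$ and $f_R(y):=\prod_{a\in R}(y-t_a)$.

\emph{The perturbation.} For real parameters $\lambda_{jk}$ and $\delta>0$, replace each vector $u_{\bar p_j}$ with $j\in J$ by
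\[
u_{\bar p_j}+\delta\Bigl(u_{\bar p_n}+\sum_{k\in K}\lambda_{jk}u_{p_k}\Bigr).
\]
The edge $R=R(j,k,l,\zeta)$ contains just one perturbed element. It contains $p_{k'}$ for all $k'\in K\setminus\{k\}$, and it contains neither $p_k$ nor $\bar p_n$. If $R$ is special, its determinant therefore becomes
\[
\delta\,c_R\bigl(f_R(\bar p_n)+\lambda_{jk}f_R(p_k)\bigr).
\]
The sign depends only on $\lambda_{jk}$. It changes at
\[
\lambda_{jk}=-\frac{f_R(\bar p_n)}{f_R(p_k)}=c_{jk}\prod_{h\in Z}\frac{\bar p_n-\zeta_h-\gamma_h}{p_k-\zeta_h-\gamma_h},
\]
where $c_{jk}\ne0$ depends neither on $\zeta$ nor on the $\gamma_h$. Different choices of $\zeta$ give different rational functions of the $\gamma_h$, since the zero in $\gamma_h$ determines $\zeta_h$. By genericity, the $|\mathcal{Z}|$ thresholds for $\lambda_{jk}$ are distinct.

Each triple in $\mathcal{T}$ has its own parameter $\lambda_{jk}$. The parameters thus produce $(|\mathcal{Z}|+1)^{|\mathcal{T}|}$ different nowhere-zero sign patterns on the special edges. For each pattern, take $\delta$ so small that the perturbed vectors, multiplied by the signs $\varepsilon_a$, still realize the uniform oriented matroid $\M$. Then move $q$ slightly, so that the extension becomes nondegenerate and the pattern is preserved. By Proposition~\ref{prop:signing},
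\[
N_{\rm real}(\M)\ge\left(\frac{2^m}{2nm}\right)^{m^3/(10n)}=2^{\Omega(n^3)}.\qedhere
\]
\end{proof}

\section{Conclusions}

A single cyclic-P-matroid induces $2^{\Theta(2^n)}$ orientations of the $n$-cube, and $2^{\Theta(n^3)}$ of them come from realizable extensions. In particular, as $n$ grows, almost none of its orientations are PLCP-orientations, although the P-matroid itself is realizable. For $n=4$, all of them are~\cite{KM}.

Our bounds leave the constants in the exponents undetermined, and the following questions remain open.
\begin{itemize}
\item Does the proportion of PLCP-orientations induced by cyclic-P-matroids, about $88\%$ of the isomorphism types for $n=4$, tend to zero?
\item Is $N(\M)=2^{O(2^n)}$ for every P-matroid of rank $n$? Is the number of all POMCP-orientations $2^{O(2^n)}$? Our proof uses the alternating structure in property~(A) and in Proposition~\ref{prop:three}, and it does not cover general P-matroids.
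\end{itemize}

\end{document}
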